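# Minimax-Optimal Learning of Adversarial Linear Mixture MDPs with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes (MDPs) whose unknown transition kernel is linear in $d$ known features and whose rewards are chosen by an adaptive adversary. He, Zhou and Gu obtained $\tilde O(dH\sqrt T)$ regret when every reward function is revealed in full, where $H$ is the horizon and $T$ is the number of steps. They left bandit feedback open. We determine the minimax regret under bandit feedback: for rewards linear in $m$ known features and large $T$, it is $\tilde\Theta(dH\sqrt T+m\sqrt{HT})$, with no dependence on the numbers of states and actions. The upper bound holds with high probability, for an algorithm that runs in time polynomial in the size of the MDP. It follows from a general theorem: under any feedback model that admits unbiased reward estimates, unknown transitions add only $\tilde O(dH\sqrt T)$ to the usual known-transition bound, up to a lower-order term. The main new tool is a reward estimator whose importance weights are learned online and whose baseline is chosen to cancel the first-order effect of model error.

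## 1 INTRODUCTION

In an adversarial MDP the dynamics are fixed, the rewards change arbitrarily between episodes, and the learner competes with the best fixed policy (Even-Dar et al., 2009). For large state spaces, a standard structural assumption is that the dynamics form a linear mixture of $d$ known models. In this setting, He et al. (2022) sharpened the result of Cai et al. (2020) to the optimal rate $\tilde O(dH\sqrt T)$, provided that $d\ge\max\{H,\log A\}$ and $T$ is large. Here $A$ is the number of actions, and $T=KH$ for $K$ episodes. Their algorithm must see the whole reward function after each episode, and they asked for an efficient algorithm that sees only the rewards it collects.

Zhao et al. (2023) and Li et al. (2024) gave such algorithms. In their bounds, however, the cost of learning the transitions is multiplied by a power of the number of states $S$, so the benefit of function approximation is lost.

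The difficulty is that rewards must be estimated by importance weighting, and the weights depend on the unknown transitions. Importance weighting amplifies the model error, and the two sources of regret multiply. The same happens for rewards linear in $m$ features, where a direct analysis multiplies the transition cost by $\sqrt m$.

In this paper we show that the two costs only add. Our algorithm, **B**aseline-**R**econciled **A**daptive **C**orrection of **E**stimates (BRACE), runs entropy-regularized optimization over plausible occupancy measures. Its reward estimator has three parts:

1. Each state-action pair learns its own correction to the importance weights, so that its reward is not underestimated in the long run.
2. The learner learns an opposite correction, so that its own reward is not overestimated.
3. The estimator subtracts a baseline reward function. The baseline is chosen so that the disagreement between these corrections costs nothing to first order, whatever the adversary plays.

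The table gives the leading terms of the resulting bounds. Earlier results for layered MDPs are converted using $HS$ states in total.

| Feedback | Rewards | Reference | Regret |
|---|---|---|---|
| full | arbitrary | He et al. (2022) | $d\sqrt{H^3K}+H^2\sqrt{(d+\log A)K}$ |
| bandit | arbitrary | Zhao et al. (2023) | $dH^2S^2\sqrt K+H\sqrt{SAK}$ |
| bandit | arbitrary | Li et al. (2024); Li and Tsuchiya (2026a) | $dH^2S^{3/2}\sqrt K+H\sqrt{SAK}$ |
| bandit | arbitrary | this paper | $d\sqrt{H^3K}+H\sqrt{SAK}$ |
| bandit | linear | this paper, tight | $d\sqrt{H^3K}+mH\sqrt K$ |
| episode total only | linear | this paper, tight | $d\sqrt{H^3K}+mH^2\sqrt K$ |

In particular, when $m\le d\sqrt H$, an adaptive adversary observed through bandit feedback is no harder than a single known reward function.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. An unmarked norm is the Euclidean or operator norm, and $\Sigma^\dagger$ is the pseudo-inverse. We write $\mathbb E[X;G]$ for $\mathbb E[X\mathbf 1_G]$. In formal statements, $\tilde O$ hides logarithms of $B,d,H,K$ and $1/\delta$, but not of $S$ or $A$.

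## 2 RELATED WORK

**RL with adversarial rewards.** Zimin and Neu (2013) introduced entropy-regularized optimization over occupancy measures. They proved that $\tilde\Theta(H\sqrt{SAK})$ is the optimal bandit regret with known transitions. Rosenberg and Mansour (2019) and Jin et al. (2020) handled unknown transitions by optimizing over confidence sets, and our planning step follows them. The tabular minimax rate $\tilde\Theta(\sqrt{H^3SAK})$ was recently reached by Li and Tsuchiya (2026b) and Zhang (2026).

**RL with linear function approximation.** Linear mixture MDPs go back to Modi et al. (2020) and Ayoub et al. (2020). Zhou et al. (2021) found the optimal rate for a fixed reward, and Ji et al. (2023) applied occupancy measures to the adversarial full-information problem.

For the different model of linear MDPs, efficient $\sqrt K$ bandit algorithms were given by Liu et al. (2026), Kulkarni et al. (2026) and Levy et al. (2026). The last two calibrate importance weights using neighboring episodes, which requires slowly changing policies. We do not need this.

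The general framework of Liu et al. (2025) gives bounds in terms of the sizes of the policy and transition classes, rather than $S$. Those bounds multiply the complexities of transitions and rewards, and the algorithm enumerates both classes.

**Estimation tools.** Our transition estimator applies the variance weighting of Zhou et al. (2021) and He et al. (2022) to next-state indicators, the regression targets of Li et al. (2024). Its analysis uses the mixture and rare-switching arguments of Abbasi-Yadkori et al. (2011). Our reward estimator has the doubly robust form (Dudík et al., 2011), with a variance bonus as in Bartlett et al. (2008). The choice of baseline is in the spirit of Blackwell approachability (Abernethy et al., 2011), and Lattimore and Szepesvári (2020) also choose estimators by optimization. To our knowledge, using a baseline together with online weight corrections to remove transition bias is new.

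## 3 PRELIMINARIES

**Episodic adversarial MDPs.** The state and action spaces $\mathcal S,\mathcal A$ are finite, and $\mathcal Z=\mathcal S\times\mathcal A$. The initial state and the kernels $P_1,\dots,P_H$ are fixed. Rewards are paid at a known set $\mathcal H\subseteq[H]$ of $n$ stages. The usual case is $n=H$.

Before episode $k$, the learner picks a policy $\pi^k$ and the adversary picks functions $r_h^k:\mathcal Z\to[0,1]$ for $h\in\mathcal H$. Both choices may depend on the entire past. The learner then observes the trajectory $\tau^k=(z_1^k,\dots,z_H^k,s_{H+1}^k)$, where $z_h^k=(s_h^k,a_h^k)$. With $V_k^\pi=\mathbb E^\pi\sum_{h\in\mathcal H}r_h^k(z_h)$, define
$$\mathrm{Regret}(K)=\max_\pi\sum_{k=1}^K\big(V_k^\pi-V_k^{\pi^k}\big).$$
We write $\mathbb E_k$ for expectation given the first $k-1$ episodes and $r^k$.

**Definition 3.1 (linear mixture MDP).** There are a known map $\phi(s'|z)\in\mathbb R^d$, a known $B\ge1$, and unknown vectors $\theta_h$ with $\|\theta_h\|\le B$, such that $P_h(s'|z)=\langle\phi(s'|z),\theta_h\rangle$. Moreover, $\|\sum_{s'}\phi(s'|z)V(s')\|\le1$ for all $z$ and all $V:\mathcal S\to[0,1]$.

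This is the definition used by He et al. (2022). Applying it to the positive and negative parts of each coordinate gives $\sum_{s'}\|\phi(s'|z)\|\le2d$. Next states with $\phi(s'|z)=0$ are impossible and are omitted from all sums.

**Feedback.** The rewards lie in a known class $\mathcal R\subseteq[0,1]^{\mathcal Z}$. For each $h\in\mathcal H$ the learner observes $O(r_h^k,z_h^k)$, where $O$ is a known map. *Bandit feedback* is $O(r,z)=r(z)$.

**Definition 3.2 (variance index).** The pair $(\mathcal R,O)$ has variance index $m\ge1$ if the following holds for every sub-probability measure $\mu$ on $\mathcal Z$. There are numbers $\ell_\mu(z)\ge0$ and estimates $\mathsf R_\mu(z,z';r)$, depending on $r$ only through $O(r,z')$, such that $\sum_z\mu(z)\ell_\mu(z)\le m$ and
$$\sum_{z'}\mu(z')\mathsf R_\mu(z,z';r)=r(z),\qquad\sum_{z'}\mu(z')\big(\mathsf R_\mu(z,z';r)-\mathsf R_\mu(z,z';v)\big)^2\le\ell_\mu(z)\tag{1}$$
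for all $r,v\in\mathcal R$ and all $z$ with $\mu(z)>0$.

This definition does not involve the transitions. We also fix a partition $\mathcal Y$ of $\mathcal Z$ into $N$ *cells*, on each of which every $r\in\mathcal R$ varies by at most $1/K$. Singletons always qualify, giving $N=SA$.

**Example 3.3 (linear rewards, bandit feedback).** For a known $\psi:\mathcal Z\to\mathbb R^m$, let $\mathcal R$ consist of all $[0,1]$-valued functions $\langle\psi(\cdot),w\rangle$. Put $\Sigma=\sum_z\mu(z)\psi(z)\psi(z)^\top$ and
$$\mathsf R_\mu(z,z';r)=\psi(z)^\top\Sigma^\dagger\psi(z')\,r(z'),\qquad\ell_\mu(z)=\psi(z)^\top\Sigma^\dagger\psi(z).$$
Then (1) holds because $\psi(z)$ is in the range of $\Sigma$ when $\mu(z)>0$. Also $\sum_z\mu(z)\ell_\mu(z)=\operatorname{rank}\Sigma\le m$.

The distance $\max_{r\in\mathcal R}|r(z)-r(z')|$ is at most $1$ and comes from a seminorm on $\mathbb R^m$. By volume comparison, the Voronoi cells of a maximal $1/(2K)$-separated set give $N\le\min\{SA,(4K+1)^m\}$. Arbitrary rewards are the case $m=SA$.

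## 4 THE PROPOSED ALGORITHM

Given $\delta\in(0,1)$, BRACE uses the parameters
$$\iota=\log\frac{8BdHK}{\delta},\qquad\beta=8\sqrt{d\iota},\qquad\Gamma=(33d\iota)^2H,\qquad\varepsilon=(H^3\Gamma)^{-1/2},$$
$$L=\log\frac{5NH}{\delta},\qquad\gamma=\min\Big\{1,\sqrt{\frac L{mK}}\Big\},\qquad\eta=\frac\gamma{11},\qquad\alpha=\gamma H^2\Gamma.$$
Note that $\iota>2$, $L>1$ and $H\varepsilon\le1/66$.

> **Algorithm 1 (BRACE).** For $k=1,\dots,K$:
> 1. Start a new epoch if a determinant has doubled.
> 2. Compute a policy $\pi^k$ and a planned kernel $\hat P_k$ by (3).
> 3. For each $h\in\mathcal H$, compute the covered cells (4) and the baseline (5).
> 4. Run $\pi^k$, and observe the trajectory and the feedback.
> 5. Form the reward estimates (6), and apply the updates (7) and (2).

**Transition estimation phase.** Start with $\Lambda_{1,h}=B^{-2}I$ and $c_{1,h}=0$, and let $\hat\theta_{k,h}=\Lambda_{k,h}^{-1}c_{k,h}$. An *epoch* starts at $k=1$, and again whenever some $\det\Lambda_{k,h}$ exceeds twice its value at the start of the current epoch.

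At the start of an epoch, set $\bar\Lambda_{k,h}=\Lambda_{k,h}$ for every $h$. Let $\bar\theta_{k,h}$ be the projection of $\hat\theta_{k,h}$, in the $\bar\Lambda_{k,h}$-norm, onto the polyhedron of parameters that define a transition kernel. Both are kept fixed during the epoch. The central model, the width and the upper envelope are
$$\bar P_{k,h}(s'|z)=\langle\phi(s'|z),\bar\theta_{k,h}\rangle,\qquad\omega_{k,h}(s'|z)=\beta\|\phi(s'|z)\|_{\bar\Lambda_{k,h}^{-1}},\qquad u_{k,h}=\bar P_{k,h}+\omega_{k,h}.$$
After episode $k$, update
$$\Lambda_{k+1,h}=\Lambda_{k,h}+\sum_{s'}\frac{\phi(s'|z_h^k)\phi(s'|z_h^k)^\top}{u_{k,h}(s'|z_h^k)},\qquad c_{k+1,h}=c_{k,h}+\frac{\phi(s_{h+1}^k|z_h^k)}{u_{k,h}(s_{h+1}^k|z_h^k)}.\tag{2}$$

Call episode $k$ *valid* if $\|\bar\theta_{k,h}-\theta_h\|_{\bar\Lambda_{k,h}}\le\beta$ for all $h$. In that case $|P_h-\bar P_{k,h}|\le\omega_{k,h}$ entrywise. For the analysis, define
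$$\chi_{k,h}(z)=\min\Big\{1,\sum_{s'}\frac{\omega_{k,h}(s'|z)^2}{u_{k,h}(s'|z)}\Big\},\qquad\kappa_k=\mathbb E_k\sum_{h=1}^H\chi_{k,h}(z_h^k).$$

**Lemma 4.1.** There are at most $4dH\iota$ epochs. With probability at least $1-2\delta/5$, every episode is valid and $\sum_k\kappa_k\le\Gamma$. We denote this event by $\mathcal E$.

**Policy improvement phase.** A kernel $\hat P$ is *admissible* in episode $k$ if $|\hat P_h-\bar P_{i,h}|\le\omega_{i,h}$ for all $h$ and all $i\le k$. If no such kernel exists, which does not happen on $\mathcal E$, we keep only the constraint $i=k$.

A Markov policy and an admissible kernel induce a law $q_h$ on $\mathcal Y$ for the cell of $z_h$. Let $\mathcal Q_k$ be the set of tuples $(q_h)_{h\in\mathcal H}$ obtained in this way. It is a polytope, because the flow and admissibility constraints are linear in the probabilities of the triples $(s_h,a_h,s_{h+1})$. With $\mathrm{Ent}$ denoting Shannon entropy, set
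$$\hat q_k=\arg\max_{q\in\mathcal Q_k}\Phi_k(q),\qquad\Phi_k(q)=\sum_{h\in\mathcal H}\Big(\eta\sum_{i<k}\langle q_h,\tilde r_{i,h}\rangle+\mathrm{Ent}(q_h)\Big).\tag{3}$$
Let $(\pi^k,\hat P_k)$ be a pair that induces $\hat q_k$.

**Reward estimation phase.** A transition $(z,s')$ at stage $j$ is *reliable* if $\omega_{k,j}(s'|z)\le\varepsilon\bar P_{k,j}(s'|z)$. Let $G_k$ be the set of trajectories whose $H$ transitions are all reliable. For $\tau\in G_k$, the *score* $g_k(\tau)\in\mathbb R^{dH}$ has blocks
$$g_{k,j}(\tau)=\frac{\beta\,\bar\Lambda_{k,j}^{-1/2}\phi(s_{j+1}|z_j)}{\bar P_{k,j}(s_{j+1}|z_j)},\qquad j\in[H].$$
Each block has norm at most $\varepsilon$. Outside $G_k$ we put $g_k=0$.

Let $\bar{\mathbb E}_k$ denote expectation under $(\pi^k,\bar P_k)$, and let $\mu_{k,h}(z)=\bar{\mathbb E}_k[\mathbf 1\{z_h=z\};G_k]$. For a cell $y$ with $\mu_{k,h}(y)>0$, write $f[y]$ for the $\mu_{k,h}$-weighted average of a function $f$ over $y$. Let $\mathsf R_{k,h}(y,z';r)$ and $\ell_{k,h}(y)$ be the same averages, over $z\in y$, of the quantities in Definition 3.2 for $\mu=\mu_{k,h}$. By Jensen's inequality, (1) holds for cells, with $r[y]$ in place of $r(z)$. The *covered* cells are
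$$\mathcal C_{k,h}=\big\{y:\ \mu_{k,h}(y)>0,\ \ \hat q_{k,h}(y)\le4\mu_{k,h}(y),\ \ \gamma\ell_{k,h}(y)\le1\big\}.\tag{4}$$

Let $\mathcal U\subset\mathbb R^{dH}$ be the product of $H$ unit balls. For each $h\in\mathcal H$, the algorithm keeps one correction $b_{k,h}^y\in\mathcal U$ per cell and one correction $b_{k,h}^0\in\mathcal U$ for the learner. All start at zero.

Before the episode, it picks a *baseline* $v_{k,h}\in\mathcal R$ that maximizes, to within $1/K$,
$$F_{k,h}(v)=\sum_{y\in\mathcal C_{k,h}}\hat q_{k,h}(y)\,\bar{\mathbb E}_k\Big[\mathsf R_{k,h}(y,z_h;v)\,\langle g_k,\,b_{k,h}^0-b_{k,h}^y\rangle\,;G_k\Big].\tag{5}$$

For a covered cell $y$, let $\Delta_{k,h}(y,z')=\mathsf R_{k,h}(y,z';r_h^k)-\mathsf R_{k,h}(y,z';v_{k,h})$. After the episode, the learner can compute the truncated residual
$$\rho_{k,h}(y)=\Delta_{k,h}(y,z_h^k)\,\mathbf 1\big\{\tau^k\in G_k,\ |\Delta_{k,h}(y,z_h^k)|\le1/\gamma\big\}$$
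and the estimates
$$\hat r_{k,h}(y;b)=v_{k,h}[y]+\rho_{k,h}(y)\big(1-\langle g_k(\tau^k),b\rangle\big),\qquad\tilde r_{k,h}(y)=\hat r_{k,h}(y;b_{k,h}^y)+8\gamma\ell_{k,h}(y).\tag{6}$$
For an uncovered cell, put $\rho_{k,h}(y)=0$ and $\tilde r_{k,h}(y)=1$. Finally, with $\bar\rho_{k,h}=\langle\hat q_{k,h},\rho_{k,h}\rangle$ and $\Pi$ the projection onto $\mathcal U$,
$$b_{k+1,h}^y=\Pi\big(b_{k,h}^y-\alpha\rho_{k,h}(y)g_k(\tau^k)\big),\qquad b_{k+1,h}^0=\Pi\big(b_{k,h}^0+\alpha\bar\rho_{k,h}g_k(\tau^k)\big).\tag{7}$$
Thus $b^y$ tries to raise the estimate of cell $y$, and $b^0$ tries to lower the estimate of the learner's reward.

### 4.1 Computational complexity

Consider Example 3.3. The cells are found once, by linear programming. Problem (3) is a concave maximization in $HS^2A$ variables, and the projection defining $\bar\theta_{k,h}$ is a quadratic program. As usual for occupancy-measure methods, we treat these convex programs as solved exactly.

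The measures $\mu_{k,h}$ and the vectors $\bar{\mathbb E}_k[g_k\mathbf 1\{z_h=z\}]$ come from a forward-backward recursion. The functional $F_{k,h}$ is linear and $\mathcal R$ is a polytope, so (5) is a linear program. The total time is polynomial in $S,A,d,m,H$ and $K$.

## 5 MAIN RESULTS

**Theorem 5.1.** Consider any linear mixture MDP, any feedback model with variance index $m$, and any adaptive adversary. With probability at least $1-\delta$, BRACE satisfies
$$\mathrm{Regret}(K)\le n\Big(157\sqrt{mKL}+8\sqrt{K\Gamma}+17H^3\Gamma^2\Big).$$
For $n=H$, this is $\tilde O\big(H\sqrt{mK\log(2N)}+d\sqrt{H^3K}+d^4H^6\big)$.

**Remark 5.2.** The first term is the usual bound for entropy regularization with known transitions, and it does not involve $d$. The other two terms involve none of $m$, $N$, $S$ and $A$. The theorem assumes neither linearity nor convexity of $\mathcal R$.

We now specialize to linear rewards at all $H$ stages. Under *aggregate feedback*, the learner sees its trajectory and only the total $\sum_hr_h^k(z_h^k)$. Put $\sigma=1$ for bandit feedback and $\sigma=H$ for aggregate feedback.

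**Corollary 5.3.** For rewards linear in $m$ known features, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\tilde O\Big(d\sqrt{H^3K}+\sigma H\sqrt{mK\min\{m,\log(2SA)\}}+d^4H^6\Big).$$
For aggregate feedback, BRACE is run on the MDP of histories and takes time exponential in $H$.

**Remark 5.4.** For arbitrary rewards and bandit feedback, take $m=SA$. The leading terms are $d\sqrt{H^3K}+H\sqrt{SAK\log(2SA)}$. When $SA\ge d^2H$, this matches, up to logarithms, the optimal regret for *known* transitions. It is then a factor $\sqrt H$ below the tabular minimax rate.

Both leading terms of Corollary 5.3 are necessary. Part (a) below is the lower bound of Zhou et al. (2021, Theorem 5.6), in the form stated by He et al. (2022).

**Theorem 5.5.**

(a) Let $B\ge2$, $d\ge4$, $H\ge3$ and $K\ge(d-1)^2H/2$. Every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some linear mixture MDP whose reward is the known indicator of one state.

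(b) Let $A\ge m\ge2$ and $K\ge\sigma^2m^2$. Every algorithm has expected regret
$$\Omega\Big(\sigma H\sqrt{mK\min\{m,\log A/\log m\}}\Big)$$
on an MDP with one state and $A$ actions, for some fixed sequence of rewards linear in $m$ features.

**Remark 5.6.** Let $B\ge2$, $d\ge4$, $H\ge3$, $m\ge2$ and $K\ge d^6H^9+\sigma^2m^2$. Over all finite state and action spaces, the minimax regret is
$$\tilde\Theta\big(dH\sqrt T+\sigma m\sqrt{HT}\big),$$
against both oblivious and adaptive adversaries.

## 6 PROOF OVERVIEW

Complete proofs are in Appendices A and B. Fix a comparator $\pi$, and let $q_h^\pi$ be the law of the cell of $z_h$ under $(\pi,P)$. With sums over $h\in\mathcal H$, the regret against $\pi$ is $I_1+I_2+I_3$, where
$$I_1=\sum_k\Big(V_k^\pi-\sum_h\langle q_h^\pi,\tilde r_{k,h}\rangle\Big),\qquad I_2=\sum_{k,h}\Big(\langle q_h^\pi,\tilde r_{k,h}\rangle-\mathbb E_k\langle\hat q_{k,h},\tilde r_{k,h}\rangle\Big),$$
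$$I_3=\sum_k\Big(\sum_h\mathbb E_k\langle\hat q_{k,h},\tilde r_{k,h}\rangle-V_k^{\pi^k}\Big).$$

Two facts about a single episode are used throughout. The first says that planning error is of order $\sqrt{\kappa_k}$, while discarding unreliable trajectories costs only a multiple of $\kappa_k$.

**Lemma 6.1.** In a valid episode, the trajectory laws under $(\pi^k,\hat P_k)$ and $(\pi^k,P)$ are within $8\sqrt{\kappa_k}$ in total variation. Moreover,
$$\sum_{y\in\mathcal C_{k,h}}\hat q_{k,h}(y)\ell_{k,h}(y)\le4m,\qquad\sum_{y\notin\mathcal C_{k,h}}\hat q_{k,h}(y)\le4\gamma m+\frac{16\kappa_k}{\varepsilon^2}.$$

The second identifies the bias of the estimator. Let $b_k^*$ have blocks $\bar\Lambda_{k,j}^{1/2}(\theta_j-\bar\theta_{k,j})/\beta$. This vector is constant within an epoch, and it lies in $\mathcal U$ when the episode is valid. Define
$$D_{k,h}(y;b)=\bar{\mathbb E}_k\big[\Delta_{k,h}(y,z_h)\langle g_k,b\rangle;G_k\big].$$

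**Lemma 6.2.** Let episode $k$ be valid, let $y\in\mathcal C_{k,h}$, and let $b\in\mathcal U$ be determined before the episode. Then $\mathbb E_k\rho_{k,h}(y)^2\le2\ell_{k,h}(y)$ and
$$\Big|\mathbb E_k\hat r_{k,h}(y;b)-r_h^k[y]-D_{k,h}(y;b_k^*-b)\Big|\le3\gamma\ell_{k,h}(y)+\frac{9\kappa_k}{\gamma\Gamma}.$$

The unknown correction $b_k^*$ would therefore make the estimates almost unbiased. Bounding $D_{k,h}$ by Cauchy–Schwarz would produce the cross term $d\sqrt{mH^3K}$, and the next steps avoid doing so. Each of Lemmas 6.3–6.5 holds on $\mathcal E$, for all $\pi$ simultaneously, outside an event of probability at most $\delta/5$.

**Step 1: Bounding $I_1$.** By online gradient descent, each $b^y$ earns its cell almost as much estimated reward as $b^*$ would. The scores are so small that this guarantee carries no factor of $d$.

**Lemma 6.3.** $I_1\le n\big((10+2L)/\gamma+1\big)$.

**Step 2: Bounding $I_2$.** This is the regret of entropy regularization over shrinking sets.

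**Lemma 6.4.** $I_2\le n\big(11L/\gamma+21\gamma mK\big)$.

**Step 3: Bounding $I_3$.** Split $b^*-b^y=(b^*-b^0)+(b^0-b^y)$. The first part is common to all cells, and the update of $b^0$ controls it. The second part is known to the learner, and
$$\sum_{y\in\mathcal C_{k,h}}\hat q_{k,h}(y)\,D_{k,h}(y;b_{k,h}^0-b_{k,h}^y)=F_{k,h}(r_h^k)-F_{k,h}(v_{k,h})\le\frac1K.\tag{8}$$
This holds for every reward the adversary can choose, so the baseline need not be an accurate prediction of $r_h^k$.

**Lemma 6.5.** $I_3\le n\big((28+L)/\gamma+84\gamma mK+8\sqrt{K\Gamma}+16H^3\Gamma^2+2\big)$.

## 7 CONCLUSION AND FUTURE WORK

We have shown that in adversarial linear mixture MDPs the costs of unknown transitions and of partial feedback add. This determines the minimax regret for linear rewards under bandit and aggregate feedback, up to logarithmic factors, for large $K$.

Two limitations remain. BRACE takes time polynomial in $S$, whereas the full-information algorithm of He et al. (2022) avoids this for separable features, given an integration oracle. We have also not optimized the lower-order term $d^4H^6$.

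## A PROOF OF THE MAIN RESULTS

We begin with two standard tools.

**Lemma A.1.** Let $X_1,\dots,X_K$ be bounded and adapted, with $\mathbb E_k$ the expectation given the past. Let $\lambda>0$ and $p\in(0,1)$. With probability at least $1-p$,
$$\lambda\sum_kX_k\le\sum_k\log\mathbb E_ke^{\lambda X_k}+\log(1/p).$$
If $\lambda X_k\le1$ for all $k$, this implies
$$\sum_kX_k\le\sum_k\mathbb E_kX_k+\lambda\sum_k\mathbb E_kX_k^2+\lambda^{-1}\log(1/p).$$

*Proof.* The product $\prod_k(e^{\lambda X_k}/\mathbb E_ke^{\lambda X_k})$ has mean one, so Markov's inequality gives the first claim. For the second, use $e^x\le1+x+x^2$ for $x\le1$. ∎

The next lemma is a version of the subadditivity of Hellinger distance (Jayram, 2009).

**Lemma A.2.** Let $\mathbb P,\mathbb Q$ be laws of a sequence of $J$ observations, with conditional densities $p_j,q_j$ given the past. Put $\xi_j=\frac12\int(\sqrt{p_j}-\sqrt{q_j})^2$. Then $\mathrm{TV}(\mathbb P,\mathbb Q)\le4\big(\mathbb E_{\mathbb P}\sum_j\xi_j\big)^{1/2}$.

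*Proof.* Work under $\mathbb P$ and let $M_j=\prod_{i\le j}\sqrt{q_i/p_i}$. Let $\nu$ be the first $j$ with $M_j\ge2$, or $J$ if there is none. Since $M_j^2$ is a supermartingale, $\mathbb EM_\nu^2\le1$. The conditional mean of $M_j$ is $M_{j-1}(1-\xi_j)$, so $\mathbb EM_\nu\ge1-2\mathbb E\sum_j\xi_j$. Hence $\mathbb E(M_\nu-1)^2\le4\mathbb E\sum_j\xi_j$.

We always have $(1-M_J)_+\le|M_\nu-1|$. Therefore $\mathrm{TV}=\mathbb E(1-M_J^2)_+\le2\mathbb E|M_\nu-1|$, and Cauchy–Schwarz finishes the proof. ∎

### A.1 Proof of Theorem 5.1

If $L>mK$, the claimed bound exceeds $nK$ and is trivial. Otherwise $\gamma=\sqrt{L/(mK)}$. Lemmas 4.1 and 6.3–6.5 hold together with probability at least $1-\delta$, and then
$$\frac{\mathrm{Regret}(K)}n\le\frac{38+14L}\gamma+105\gamma mK+8\sqrt{K\Gamma}+16H^3\Gamma^2+3.$$
Since $L>1$, the first two terms sum to at most $157\sqrt{mKL}$. Also $3\le H^3\Gamma^2$. ∎

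### A.2 Proof of Corollary 5.3

For bandit feedback, combine Theorem 5.1 with Example 3.3.

For aggregate feedback, enlarge the state to include the previous $H-1$ state-action pairs, padded arbitrarily at the start. Give the feature $\phi(s'|z)$ to the successor that shifts this window and appends $s'$, and give the zero feature to all other successors. This is a linear mixture MDP with the same $d$, $B$ and $\theta_h$, and with $(SA)^H$ state-action pairs.

Take $\mathcal H=\{H\}$ and pay $H^{-1}\sum_hr_h^k(z_h)$ at stage $H$. This reward lies in $[0,1]$, is observed, and is linear in the $mH$ features $(\psi(z_1),\dots,\psi(z_H))$. By Example 3.3, $\log N\le H\min\{m\log(4K+1),\log(SA)\}$. Apply Theorem 5.1 with $n=1$ and variance index $mH$, and multiply by $H$. ∎

### A.3 Proof of Theorem 5.5(b)

We follow the method of Auer et al. (2002). For aggregate feedback we use correlated noise, as in Cohen et al. (2017).

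**Construction.** Let $p=\min\{\lfloor m/2\rfloor,\lfloor\log A/\log m\rfloor\}$ and $c=\lfloor m/p\rfloor\ge2$. Then $c^p\le A$ and $m/2\le pc\le m$. The actions are the elements of $[c]^p$, duplicated as needed to reach $A$. The feature of an action concatenates its $p$ one-hot encodings, so constant functions are linear.

Draw $a_1^*,\dots,a_H^*$ independently and uniformly from $[c]^p$, and set
$$r_h^k(a)=\nu_h^k+\epsilon_0\sum_{j=1}^p\mathbf 1\{a_j=a_{h,j}^*\},\qquad\epsilon_0=\frac\sigma{72}\sqrt{\frac cK}.$$
The noise $\nu_h^k$ has density $f(x)=4\sin^2(2\pi x)$ on $[0,1/2]$ and is independent across episodes. It is independent across stages for bandit feedback, and identical across stages for aggregate feedback. Since $K\ge\sigma^2m^2$, we have $p\epsilon_0\le1/2$, so the rewards lie in $[0,1]$.

Because $\|(\sqrt f)'\|_{L^2}=2\pi$, two translates of $f$ at distance $x$ have $\xi\le2\pi^2x^2\le20x^2$.

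**One coordinate.** Fix $(h,j)$ and condition on all other coordinates of $a^*$. Let $\mathbb P_i$ be the law of the interaction when $a_{h,j}^*=i$. Let $\mathbb P_0$ be its law when the $(h,j)$ term is deleted from the rewards. Let $N_i$ count the episodes with $a_{h,j}^k=i$.

The conditional laws of the feedback under $\mathbb P_0$ and $\mathbb P_i$ differ only in those episodes. There they differ by a translation of $f$ by $\epsilon_0/\sigma$, after dividing the total by $H$ in the aggregate case. Lemma A.2 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le18(\epsilon_0/\sigma)\sqrt{\mathbb E_{\mathbb P_0}N_i}$. Since $\sum_iN_i=K$,
$$\frac1c\sum_{i=1}^c\mathbb E_{\mathbb P_i}N_i\le\frac Kc+18K\,\frac{\epsilon_0}\sigma\sqrt{\frac Kc}\le\frac{3K}4.$$

**Summation.** Each of the $Hp$ coordinates contributes at least $\epsilon_0K/4$ to the expected regret against $a^*$. The total is $\sigma Hp\sqrt{cK}/288=\Omega(\sigma H\sqrt{pmK})$, and some realization of the reward sequence attains at least this average. Finally, $p\ge\frac13\min\{m,\log A/\log m\}$. ∎

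## B PROOF OF LEMMAS IN SECTIONS 4 AND 6

### B.1 Proof of Lemma 4.1

Fix a stage $h$ and drop it from the notation. Put $J_k=\Lambda_{k+1}-\Lambda_k$.

**Epochs.** The epoch rule gives $\bar\Lambda_k\preceq\Lambda_k\preceq2\bar\Lambda_k$. In particular,
$$u_k(s'|z)\ge\beta\|\phi(s'|z)\|_{\Lambda_k^{-1}}\ge\|\phi(s'|z)\|\,\|\Lambda_k\|^{-1/2}.\tag{9}$$
So $\|J_k\|\le2d\|\Lambda_k\|^{1/2}$, and $\|\Lambda_{k+1}\|^{1/2}\le\|\Lambda_k\|^{1/2}+d$. For all $k\le K+1$,
$$\log\det(B^2\Lambda_k)\le2d\log(1+BdK)\le2d\iota.\tag{10}$$
Each new epoch doubles one of $H$ nondecreasing determinants. Hence there are at most $1+2dH\iota/\log2\le4dH\iota$ epochs.

**Validity.** Let $\zeta_k=c_{k+1}-c_k-J_k\theta$. It has mean zero given the history up to $z_h^k$. For $x\in\mathbb R^d$, define
$$M_k(x)=\exp\sum_{i<k}\mathbf 1\{P\le u_i,\ \|x\|_{\Lambda_i}\le\beta\}\big(\langle x,\zeta_i\rangle-x^\top J_ix\big).$$
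Suppose the $i$th indicator equals one, and let $X=\langle x,c_{i+1}-c_i\rangle$. Then $|X|\le1$ by (9), and $P\le u_i$ gives $\mathbb EX^2\le x^\top J_ix$. Since $\mathbb Ee^X\le\exp(\mathbb EX+\mathbb EX^2)$, each $M_k(x)$ is a supermartingale.

So is its average $\bar M_k$ over the ball $\{\|x\|_{\Lambda_1}\le\beta\}$. By Ville's inequality, with probability at least $1-\delta/(5H)$ we have $\bar M_k\le5H/\delta\le e^\iota$ for all $k$.

On this event we prove $\|\hat\theta_k-\theta\|_{\Lambda_k}\le\beta$ by induction. Projections do not increase the distance to $\theta$, so the hypothesis for $i<k$ gives $P\le u_i$ for $i<k$. Let $Z=\sum_{i<k}\zeta_i$, and choose $x_0$ with
$$\|x_0\|_{\Lambda_k}=\beta/8,\qquad\langle x_0,Z\rangle=(\beta/8)\|Z\|_{\Lambda_k^{-1}}.$$
The ellipsoid $\{\|x-x_0\|_{\Lambda_k}\le\beta/8\}$ lies in the ball. By (10), it occupies a fraction at least $8^{-d}e^{-d\iota}\ge e^{-2d\iota}$ of the ball's volume. On the ellipsoid, every indicator equals one and $\sum_{i<k}x^\top J_ix\le\beta^2/16$. Jensen's inequality on the ellipsoid gives
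$$\frac\beta8\|Z\|_{\Lambda_k^{-1}}\le\frac{\beta^2}{16}+3d\iota,$$
that is, $\|Z\|_{\Lambda_k^{-1}}\le7\beta/8$. Since $\hat\theta_k-\theta=\Lambda_k^{-1}(Z-B^{-2}\theta)$ and $\|B^{-2}\theta\|_{\Lambda_k^{-1}}\le1\le\beta/8$, the induction is complete. A union bound over $h$ shows that all episodes are valid with probability at least $1-\delta/5$.

**Widths.** We have $\chi_k(z_h^k)\le2\beta^2\min\{1,\operatorname{tr}(\Lambda_k^{-1}J_k)\}$. For $X\succeq0$, $\min\{1,\operatorname{tr}X\}\le2\log\det(I+X)$. Telescoping and (10) give
$$\sum_k\chi_k(z_h^k)\le8\beta^2d\iota=512d^2\iota^2.$$
Apply Lemma A.1 to $-\chi_k(z_h^k)$ with $\lambda=1/2$. With probability at least $1-\delta/(5H)$,
$$\sum_k\mathbb E_k\chi_k(z_h^k)\le1024d^2\iota^2+4\iota\le(33d\iota)^2.$$
Take a union bound and sum over $h$. ∎

### B.2 Proof of Lemma 6.1

Drop the index $k$. Call a kernel *close* if it is within $\omega$ of $\bar P$ entrywise. In a valid episode, $P$, $\bar P$ and $\hat P$ are all close.

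An entry $p$ of a close kernel satisfies
$$(\sqrt p-\sqrt{\bar P})^2\le\min\{\omega^2/\bar P,\omega\}\le2\omega^2/u.$$
Hence $P_j(\cdot|z)$ and $\hat P_j(\cdot|z)$ have $\xi\le4\chi_j(z)$. Lemma A.2 gives the total variation bound.

We next record a comparison that is also used in B.3.

**(R)** If all transitions of a partial trajectory are reliable, then its probabilities under any two close kernels differ by a factor of at most $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^H\le2$.

An unreliable transition has $u\le2\omega/\varepsilon$, and so $u\le4\omega^2/(\varepsilon^2u)$. Under a close kernel, the transition from $z$ at stage $j$ is therefore unreliable with probability at most $4\chi_j(z)/\varepsilon^2$. Let $\hat{\mathbb P}$ be the trajectory law under $(\pi^k,\hat P)$. Summing over the stage of the first unreliable transition, and applying (R) to the preceding part, gives
$$\hat{\mathbb P}(G^c)\le8\kappa/\varepsilon^2.$$

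The cells with $\mu_h(y)>0$ and $\hat q_h(y)\le4\mu_h(y)$ satisfy $\sum_y\hat q_h(y)\ell_h(y)\le4m$. This proves the first displayed bound of the lemma. It also shows that those among them with $\gamma\ell_h(y)>1$ have total mass at most $4\gamma m$.

Every other uncovered cell has $2\mu_h(y)\le\hat q_h(y)/2$. By (R), $\hat q_h(y)\le2\mu_h(y)+\hat{\mathbb P}(G^c,z_h\in y)$. So these cells have total mass at most $2\hat{\mathbb P}(G^c)\le16\kappa/\varepsilon^2$. ∎

### B.3 Proof of Lemma 6.2

Drop the indices $k,h$. On $G$, let $t=\sum_j\|g_j\|\le H\varepsilon\le1/66$. The likelihood ratio of the true model to the central model on $G$ is
$$W=\prod_{j=1}^H\big(1+\langle g_j,b_j^*\rangle\big).$$
Expanding the product gives $|W-1-\langle g,b^*\rangle|\le e^t-1-t\le t^2$, and hence $|W-1|\le2t$. By (1), $\mathbb E_k\rho(y)^2\le\bar{\mathbb E}[W\Delta^2;G]\le2\ell(y)$, where $\Delta=\Delta(y,z_h)$.

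Let $U=W(1-\langle g,b\rangle)$. Then
$$|U|\le2,\qquad|U-1-\langle g,b^*-b\rangle|\le3t^2.$$

We bound the moments of $t$. A reliable transition has $u\le2\bar P$ and $\omega\le\varepsilon\bar P$. So $\sum_{s'}\omega^2/\bar P\le2\chi_j(z)$, where the sum is over reliable transitions from $z$ at stage $j$. By (R), $\bar{\mathbb E}[\|g_j\|^2;G]\le4\mathbb E_k\chi_j(z_j^k)$. Cauchy–Schwarz gives $\bar{\mathbb E}[t^2;G]\le4H\kappa$, and thus
$$\bar{\mathbb E}[t^4;G]\le4H^3\varepsilon^2\kappa=4\kappa/\Gamma.$$

A change of measure gives
$$\mathbb E_k\hat r(y;b)=v[y]+\bar{\mathbb E}\big[\Delta\,\mathbf 1\{|\Delta|\le1/\gamma\}\,U;G\big].$$
Removing the truncation changes the expectation by at most $2\gamma\bar{\mathbb E}[\Delta^2;G]\le2\gamma\ell(y)$. Replacing $U$ by $1+\langle g,b^*-b\rangle$ then changes it by at most
$$3\bar{\mathbb E}[|\Delta|t^2;G]\le6\sqrt{\ell(y)\kappa/\Gamma}\le\gamma\ell(y)+\frac{9\kappa}{\gamma\Gamma}.$$
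What remains is $v[y]+\bar{\mathbb E}[\Delta;G]+D(y;b^*-b)$. By (1), $\bar{\mathbb E}[\Delta;G]=r[y]-v[y]$. ∎

### B.4 Proof of Lemma 6.3

Write $g_k$ for $g_k(\tau^k)$. We first record the guarantee of the updates (7). Let $x_k$ be any real numbers, and let $b_{k+1}=\Pi(b_k-\alpha x_kg_k)$ with $b_1=0$. On $\mathcal E$,
$$\sum_kx_k\langle g_k,b_k-b_k^*\rangle\le\frac1\gamma+\frac\gamma2\sum_kx_k^2.\tag{11}$$
Indeed, since $b_k^*\in\mathcal U$, the $k$th summand is at most
$$\frac{\|b_k-b_k^*\|^2-\|b_{k+1}-b_k^*\|^2}{2\alpha}+\frac\alpha2x_k^2\|g_k\|^2.$$
The first term telescopes within each epoch, and $\mathcal U$ has squared diameter $4H$. Its total is at most $4dH\iota\cdot2H/\alpha\le1/\gamma$. For the second term, $\alpha\|g_k\|^2\le\alpha H\varepsilon^2=\gamma$. This proves (11).

Fix $h$ and $y$, and write $\rho_k=\rho_{k,h}(y)$ and $\ell_k=\ell_{k,h}(y)$. Let $\mathcal K$ be the set of valid episodes in which $y$ is covered. Membership in $\mathcal K$ is determined before the episode. Define
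$$X_k=-\rho_k\big(1-\langle g_k,b_k^*\rangle\big)+\frac\gamma2\rho_k^2\quad\text{for }k\in\mathcal K,$$
and $X_k=0$ otherwise. Then $|X_k|\le2|\rho_k|\le2/\gamma$. For $k\in\mathcal K$, Lemma 6.2 with $b=b_k^*$ gives
$$\mathbb E_kX_k\le v_{k,h}[y]-r_h^k[y]+4\gamma\ell_k+\frac{9\kappa_k}{\gamma\Gamma},\qquad\mathbb E_kX_k^2\le8\ell_k.$$
Apply Lemma A.1 with $\lambda=\gamma/2$ and $p=\delta/(5NH)$. On $\mathcal E$, outside an event of probability $p$,
$$\sum_{k\in\mathcal K}\big(r_h^k[y]-v_{k,h}[y]+X_k-8\gamma\ell_k\big)\le\frac{9+2L}\gamma.$$
Add (11) with $x_k=\rho_k$, which on $\mathcal E$ vanishes outside $\mathcal K$. The terms $\frac\gamma2\rho_k^2$ cancel, and (6) gives
$$\sum_{k\in\mathcal K}\big(r_h^k[y]-\tilde r_{k,h}(y)\big)\le\frac{10+2L}\gamma.$$

For $z\in y$ and $k\in\mathcal K$, we have $r_h^k(z)\le r_h^k[y]+1/K$. In the other episodes, $\tilde r_{k,h}(y)=1\ge r_h^k(z)$. Hence
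$$\sum_k\big(r_h^k(z)-\tilde r_{k,h}(y)\big)\le\frac{10+2L}\gamma+1\qquad\text{for all }z\in y.$$
Take a union bound over $(h,y)$, average over the law of $z_h$ under $\pi$, and sum over $h\in\mathcal H$. ∎

### B.5 Proof of Lemma 6.4

On $\mathcal E$, the sets $\mathcal Q_k$ are decreasing and contain every $q^\pi$. Put $\mathcal Q_{K+1}=\mathcal Q_K$ and $\Phi_k^*=\max_{\mathcal Q_k}\Phi_k$.

For $q\in\mathcal Q_k$, the derivative of $\Phi_k$ at $\hat q_k$ in the direction of $q$ is nonpositive. This forces each $q_h$ to be supported within the support of $\hat q_{k,h}$, and it gives
$$\Phi_k(q)\le\Phi_k^*-\sum_h\mathrm{KL}(q_h\|\hat q_{k,h}).$$
By the Gibbs variational formula,
$$\Phi_{k+1}^*\le\Phi_k^*+\sum_h\log Z_{k,h},\qquad Z_{k,h}=\sum_y\hat q_{k,h}(y)e^{\eta\tilde r_{k,h}(y)}.$$
Entropy lies in $[0,\log N]$, so
$$\eta\sum_{k,h}\langle q_h^\pi,\tilde r_{k,h}\rangle\le n\log N+\sum_{k,h}\log Z_{k,h}.$$
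Apply the first part of Lemma A.1 to $\log Z_{k,h}$ for each $h$, with $\lambda=1$ and $p=\delta/(5H)$. The right side is then at most $nL+\sum_{k,h}\log\mathbb E_kZ_{k,h}$.

For every cell, $|\tilde r_{k,h}(y)|\le9+2|\rho_{k,h}(y)|\le11/\gamma=1/\eta$. Therefore
$$\log\mathbb E_kZ_{k,h}\le\eta\,\mathbb E_k\langle\hat q_{k,h},\tilde r_{k,h}\rangle+\eta^2\,\mathbb E_k\langle\hat q_{k,h},\tilde r_{k,h}^2\rangle.$$
Lemmas 6.1 and 6.2 give
$$\mathbb E_k\langle\hat q_{k,h},\rho_{k,h}^2\rangle\le8m.\tag{12}$$
Hence $\mathbb E_k\langle\hat q_{k,h},\tilde r_{k,h}^2\rangle\le162+64m\le226m$. Divide by $\eta$ and use $226\eta\le21\gamma$. ∎

### B.6 Proof of Lemma 6.5

Fix $h\in\mathcal H$ and drop it from the notation. For a covered cell,
$$\hat r_k(y;b_k^y)=\hat r_k(y;b_k^*)+\rho_k(y)\langle g_k,b_k^*-b_k^0\rangle+\big(\hat r_k(y;b_k^y)-\hat r_k(y;b_k^0)\big).$$
In a valid episode, apply Lemma 6.2 at $b_k^*$, $b_k^y$ and $b_k^0$, and add the bonus in (6). This gives
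$$\mathbb E_k\tilde r_k(y)\le r^k[y]+\mathbb E_k\big[\rho_k(y)\langle g_k,b_k^*-b_k^0\rangle\big]+D_k(y;b_k^0-b_k^y)+17\gamma\ell_k(y)+\frac{27\kappa_k}{\gamma\Gamma}.$$

Multiply by $\hat q_k(y)$ and sum over covered cells. By (8), the $D_k$ terms total at most $1/K$. By the definition of cells and the total variation bound in Lemma 6.1,
$$\sum_{y\in\mathcal C_k}\hat q_k(y)r^k[y]\le\mathbb E_kr^k(z_h^k)+8\sqrt{\kappa_k}+\frac1K.$$
Lemma 6.1 also bounds the $\ell_k$ terms and the mass of the uncovered cells, where $\tilde r_k=1$.Let $Y_k=\bar\rho_k\langle g_k,b_k^*-b_k^0\rangle-\frac\gamma2\bar\rho_k^2$ in valid episodes, and $Y_k=0$ otherwise. In valid episodes, Jensen's inequality and (12) give $\mathbb E_k\bar\rho_k^2\le8m$. Combining these bounds,
$$\mathbb E_k\langle\hat q_k,\tilde r_k\rangle-\mathbb E_kr^k(z_h^k)\le\mathbb E_kY_k+76\gamma m+8\sqrt{\kappa_k}+\frac{16\kappa_k}{\varepsilon^2}+\frac{27\kappa_k}{\gamma\Gamma}+\frac2K.\tag{13}$$

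It remains to bound $\sum_k\mathbb E_kY_k$. On $\mathcal E$, inequality (11) with $x_k=-\bar\rho_k$ gives $\sum_kY_k\le1/\gamma$. In valid episodes $|\langle g_k,b_k^*-b_k^0\rangle|\le2H\varepsilon\le1/2$, so $|Y_k|\le|\bar\rho_k|\le1/\gamma$. Apply Lemma A.1 to $-Y_k$, with $\lambda=\gamma$ and $p=\delta/(5H)$. On $\mathcal E$, outside an event of probability $p$,
$$\sum_k\mathbb E_kY_k\le\frac{1+L}\gamma+8\gamma mK.$$

Finally, sum (13) over $k$, using $\sum_k\kappa_k\le\Gamma$, $\sum_k\sqrt{\kappa_k}\le\sqrt{K\Gamma}$ and $\varepsilon^{-2}=H^3\Gamma$. A union bound and a sum over $h\in\mathcal H$ complete the proof. ∎
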